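# The Limit of the Proximal Point Method for Quasiconvex Minimization on Hadamard Manifolds Can Be Almost Uniformly Distributed on a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal point methods for quasiconvex functions on Hadamard manifolds are known to converge to critical points under natural assumptions. We show that their limits cannot be confined to a small set. On any Hadamard manifold of dimension at least two, take a ball, an absolutely continuous law for the initial point outside it, and an absolutely continuous target law inside it, both with the same distribution of directions from the center. We construct a $C^\infty$ quasiconvex function, with only one local minimizer, for which the limit of the exact method with a given constant parameter has the target law up to an arbitrarily small error in total variation. All the subproblems are strongly convex. We also prove that this is impossible in continuous time: for every quasiconvex function with locally Lipschitz gradient, the limits of nonconstant gradient curves form a set of volume zero.

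**Keywords:** Proximal Point Method, Quasiconvex Function, Hadamard Manifolds, Random Initialization, Gradient Flow.

## 1 Introduction

Consider the problem

$$\min_{x\in M} f(x), \tag{1.1}$$

where $M$ is an $n$-dimensional Hadamard manifold and $f$ is quasiconvex. For convex $f$, the proximal point method on $M$ is due to Ferreira and Oliveira [10]. Papa Quiroz and Oliveira [19] treated the quasiconvex case. Baygorrea, Papa Quiroz and Maculan [1] studied the inexact iteration

$$\epsilon^k\in\lambda_k\partial f(x^k)-\exp^{-1}_{x^k}x^{k-1} \tag{1.2}$$

under two error criteria, called HMIP1 and HMIP2. When $f$ is continuous and has a minimizer, and $\lambda_k$ is bounded away from zero, they conclude that $\{x^k\}$ converges to a critical point. See [15] for recent work on error criteria.

We ask how much more can be said about this limit. It need not be a minimizer, as a one-dimensional inflection point shows. One might still expect the possible limits to form a thin set, even when the critical set is large. This is true for convex functions, and for small constant parameters in dimension one (Remark 3.1). For smooth functions with Lipschitz gradient on Euclidean space, Lee et al. [13] showed that the method with a small parameter avoids strict saddle points from almost every start, but their theorem does not cover degenerate critical points. Attraction to nonminimizers for stochastic subgradient methods is studied by Li [14], and many counterexamples for smooth convex problems are given by Bolte and Pauwels [2]. We know of no earlier result on whether the limits of a quasiconvex descent method can fill a set of positive volume.

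A second expectation is that the method behaves like the gradient flow when its steps are short. The two share important properties, such as finite length of bounded trajectories in Euclidean space [5]. Descent curves of quasiconvex functions were studied by Daniilidis, Drusvyatskiy and Lewis [6]. Daniilidis and Salas [7] controlled their action on null sets, assuming regular sublevel sets and no critical points other than minimizers.

Both expectations fail. Our results hold on every Hadamard manifold with $n\ge2$.

- If $f$ is quasiconvex and has a locally Lipschitz gradient, the limits of its nonconstant gradient curves form a null set (Theorem 4.1).

- For the exact proximal method with a given constant parameter, the law of the limit can be prescribed inside a ball up to any error $\varepsilon>0$ in total variation (Theorem 5.1). The initial law, carried by the exterior of the ball, and the target law must be absolutely continuous and have the same distribution of directions. The objective depends on these data. It is $C^\infty$ and quasiconvex, has one local minimizer, and gives strongly convex subproblems.

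- Consequently, all but a fraction $\varepsilon$ of a ball can consist of nonminimizing points which are limits of proximal sequences started outside the ball, and of no nonconstant gradient curve (Corollary 5.1).

The exact method satisfies every error criterion of [1]. Thus neither smaller errors, nor $C^\infty$ smoothness, nor the strong convexity of the subproblems discussed in [1, Section 7] makes the set of limits thin.

The reason is that a discrete orbit carries one more coordinate than a curve: its *phase*, that is, its position modulo the step length. We use the phase to route orbits through thin noncritical shafts to different depths. The resulting set resembles the accessible sets of positive measure of Nikodym [18] and Larman [12]. Theorem 4.1 is instead analogous to the negligibility of the endpoints of transport rays [8].

Section 2 collects the tools, and Section 3 describes the algorithm. Section 4 treats gradient curves, and Section 5 contains the construction. Section 6 interprets the results in demand theory.

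## 2 Some Basic Facts on Hadamard Manifolds and Lipschitz Maps

Throughout, $M$ is a smooth Hadamard manifold of dimension $n\ge2$. See [3, 20] for the geometric facts below. A function is *quasiconvex* if its sublevel sets $K_t=\{f\le t\}$ are geodesically convex. For differentiable quasiconvex $f$,

$$f(x')\le f(x)\quad\Longrightarrow\quad\langle \operatorname{grad}f(x),\exp_x^{-1}x'\rangle\le0. \tag{2.1}$$

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. If $x\in K$ and $\langle w,\exp_x^{-1}x'\rangle\le0$ for all $x'\in K$, then $P_K(\exp_xw)=x$. If $K$ has interior points, its boundary is locally a Lipschitz graph.

Given $o\in M$, we use polar coordinates $(y,z)$. Here $z=d(o,\cdot)$, and $y\in\mathbb R^{n-1}$ is a stereographic coordinate of the direction from $o$. We write $|E|$ for Lebesgue measure in these coordinates. The Gauss lemma and the Hessian comparison theorem give

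$$\operatorname{grad}z=\partial_z,\qquad \operatorname{Hess}z(\xi,\xi)\ge z^{-1}\big(\|\xi\|^2-dz(\xi)^2\big). \tag{2.2}$$

Where $f_z>0$, the level sets of $f$ are locally graphs $z=u(y)$, with

$$u_a=-\frac{f_a}{f_z},\qquad u_{ab}=-\frac{f_{ab}+f_{az}u_b+f_{bz}u_a+f_{zz}u_au_b}{f_z}. \tag{2.3}$$

The indices $a,b$ denote derivatives in $y$.

**Lemma 2.1** *Let $\Omega$ be a compact subset of the polar chart. There is $\varepsilon_0>0$ with the following property. Suppose that $f\in C^\infty(M)$ depends only on $z$ outside $\Omega$, that $f_z>0$ on $M\setminus\{o\}$, and that its level graphs satisfy*

$$|Du|+|D^2u|\le\varepsilon_0\quad\text{in }\Omega. \tag{2.4}$$

*Then $f$ is quasiconvex.*

**Proof.** Let $\xi$ be a unit vector tangent to a level set at a point other than $o$. Then $\operatorname{Hess}f(\xi,\xi)=f_z\operatorname{Hess}(z-u)(\xi,\xi)$. In $\Omega$, both $dz(\xi)=du(\xi)$ and $\operatorname{Hess}u$ are $O(\varepsilon_0)$. Outside $\Omega$, both vanish. By (2.2), $\operatorname{Hess}f(\xi,\xi)>0$ when $\varepsilon_0$ is small. Since $o$ is the strict global minimizer, $f$ has no interior maximum along a nonconstant geodesic. ∎

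We need two facts about Lipschitz maps.

**(F1)** (Coarea formula, [9, 3.2.22].) If $\pi$ is a Lipschitz map from an open subset of $M$ into a Lipschitz hypersurface $S$, then for measurable subsets $E$ of its domain,

$$\int_E J_{n-1}\pi\,d\mathrm{vol}=\int_S\mathcal H^1\big(E\cap\pi^{-1}(q)\big)\,d\mathcal H^{n-1}(q).$$

The factor $J_{n-1}\pi$ is bounded, and vanishes exactly where $\operatorname{rank}D\pi\le n-2$.

**(F2)** (Weak continuity of minors, [4, Chapter 8].) If locally uniformly Lipschitz maps between Euclidean domains converge locally uniformly, each minor of their derivatives converges in distributions to the corresponding minor of the limit.

The total variation distance between probability measures is $d_{TV}(\mathbb P,\mathbb Q)=\sup_E|\mathbb P(E)-\mathbb Q(E)|$. It does not increase under measurable maps.

## 3 Definition of the Problem and the Algorithm

We study (1.2) for smooth $f$, with $\epsilon^k=0$ and $\lambda_k\equiv\lambda$. Replacing $f$ by $\lambda f$, we take $\lambda=1$. Our examples satisfy the following assumption.

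**(H)** $f$ is smooth and quasiconvex, has a minimizer, and $\operatorname{Hess}f\ge-\varepsilon$ for some $\varepsilon<1$.

**Exact Proximal Algorithm.** Given $x^0\in M$, put

$$x^k=\arg\min_{x\in M}\Big\{f(x)+\tfrac12d^2(x,x^{k-1})\Big\},\qquad k\ge1. \tag{3.1}$$

Under (H), each subproblem is strongly convex and has exactly one critical point. Therefore

$$T_f(x)=\exp_x(\operatorname{grad}f(x))$$

is a bijection of $M$, and (3.1) is equivalent to $x^{k-1}=T_f(x^k)$. This explicit backward map is what we shall control. In polar coordinates,

$$T_f(y,z)=(y,z+f_z)\quad\text{wherever }D_yf=0. \tag{3.2}$$

By [19] or [1, Theorem 5.2], $x^k$ converges to a critical point, which we denote by $\Psi(x^0)$. The map $\Psi$ is Borel. Since $T_f$ is injective and fixes the critical points, a sequence starting at a noncritical point never terminates.

**Remark 3.1** Under (H), the limits of nonterminating sequences form a null set in three simple cases.

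1. If $f$ is convex, they lie on the boundary of the convex set $\arg\min f$.
2. If $f$ is nonconstant and real analytic on $\mathbb R^n$, the whole critical set is null.
3. On the real line, $T_f$ is increasing. Each such limit is then an endpoint of a component of $\{f'\ne0\}$, so there are only countably many.

## 4 Limits of Gradient Curves

Let $\mathcal L$ be the set of limits, as $s\to+\infty$, of the nonconstant convergent solutions of $\dot x(s)=-\operatorname{grad}f(x(s))$. When the gradient is locally Lipschitz, $\mathcal L$ is a Borel image of a Borel set, hence measurable.

The next lemma uses Moreau's catching-up scheme [17]. The resulting map is of the same kind as Sharafutdinov's retraction [21]; see also [6].

**Lemma 4.1** *Let $f$ be quasiconvex with locally Lipschitz gradient, and let $t>\inf f$. There is a nonexpansive map $\pi:M\to K_t$ which fixes $K_t$ pointwise, sends $M\setminus K_t$ into $\partial K_t$, and is constant on every gradient arc contained in $M\setminus K_t$.*

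**Proof.** Write $P_s=P_{K_s}$ and put

$$\pi_N=P_t\circ P_{t+1/N}\circ P_{t+2/N}\circ\cdots.$$

On a bounded set, all but finitely many factors act as the identity. Each $\pi_N$ is nonexpansive, fixes $K_t$, and sends its complement into $\partial K_t$. A subsequence converges locally uniformly to a map $\pi$ with the same properties.

Parametrize a compact nonconstant gradient arc outside $K_t$ by the value of $f$. Thus $f(\gamma(s))=s$ and $\gamma'=\operatorname{grad}f/\|\operatorname{grad}f\|^2$. Let $s$ and $s'=s+1/N$ be consecutive grid levels on the arc. By (2.1),

$$P_s\big(\exp_{\gamma(s)}(\gamma'(s)/N)\big)=\gamma(s).$$

Hence $d(P_s\gamma(s'),\gamma(s))=o(1/N)$, uniformly in $s$. As $\pi_N(\gamma(s'))=\pi_N(P_s\gamma(s'))$, we obtain $d(\pi_N\gamma(s'),\pi_N\gamma(s))=o(1/N)$. Summing over $O(N)$ levels shows that $\pi\circ\gamma$ is constant. ∎

**Theorem 4.1** *If $f:M\to\mathbb R$ is quasiconvex and has a locally Lipschitz gradient, then $\mathcal L$ has volume zero.*

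**Proof.** Let $x\in\mathcal L$. Apply (2.1) along a gradient curve converging to $x$, and take a limit of the normalized gradients. This shows that $\exp_x^{-1}K_{f(x)}$ lies in a half-space whose boundary contains $0$. In particular, no point of $\mathcal L\cap\arg\min f$ is a density point of that set, so it is null.

Suppose that $\mathcal L$ has positive volume. We can then choose a density point $x\in\mathcal L$ with $t=f(x)>\inf f$. Put $K=K_t$, and take $\pi$ from Lemma 4.1.

By (F1), for $\mathcal H^{n-1}$-almost every $q\in\partial K$, the set $\pi^{-1}(q)\setminus K$ has $\sigma$-finite length. Every point of $\mathcal L$ in this set is the limit of a gradient curve of positive length lying in the same set. Curves with different limits are disjoint. So there are only countably many such points, and (F1) gives

$$\operatorname{rank}D\pi\le n-2\quad\text{almost everywhere on }\mathcal L\setminus K. \tag{4.1}$$

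Now rescale at $x$. Along a sequence $r\downarrow0$, the maps

$$w\mapsto r^{-1}\exp_x^{-1}\pi(\exp_x(rw))$$

converge locally uniformly to a nonexpansive map $\pi^{(1)}$ of $T_xM$. It fixes the tangent cone

$$\Gamma=\overline{\textstyle\bigcup_{r>0}r^{-1}\exp_x^{-1}K}.$$

This cone is convex, has interior points, and lies in a half-space. By (4.1) and the density of $\mathcal L$ at $x$, the minors of order $n-1$ of the rescaled maps tend to zero in $L^1_{\rm loc}$ outside $\Gamma$. By (F2), those of $D\pi^{(1)}$ vanish almost everywhere outside $\Gamma$.

Rescale once more, at a point where $\partial\Gamma$ has a tangent hyperplane. We obtain a nonexpansive map $\pi^{(2)}$ which fixes a half-space $\Gamma'$, with $0\in\partial\Gamma'$. Again by (F2), its minors of order $n-1$ vanish almost everywhere outside $\Gamma'$. For $e\in\partial\Gamma'$ and $s\in\mathbb R$ we have

$$\|\pi^{(2)}(w)-se\|\le\|w-se\|.$$

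Letting $s\to\pm\infty$ gives $\langle\pi^{(2)}(w),e\rangle=\langle w,e\rangle$. Hence $D\pi^{(2)}$ has rank at least $n-1$ almost everywhere, a contradiction. ∎

## 5 Limits of the Proximal Point Algorithm

**Theorem 5.1** *Let $M$ be a Hadamard manifold of dimension $n\ge2$, let $o\in M$, $R,\lambda>0$ and $0<\varepsilon<1$. Let $\mathbb P$ and $\mathbb Q$ be absolutely continuous probability measures on $M\setminus B(o,R)$ and $B(o,R)$, respectively, under which the direction from $o$ has the same law. Then there is a quasiconvex $f\in C^\infty(M)$ such that:*

*(i) $o$ is the global minimizer and the only local minimizer, and the other critical points form a compact totally disconnected subset of $B(o,R)$;*

*(ii) $\lambda\|\operatorname{grad}f\|\le\varepsilon$ and $\lambda\operatorname{Hess}f\ge-\varepsilon$;*

*(iii) if $x^0$ has law $\mathbb P$, the limit of the exact proximal method with $\lambda_k\equiv\lambda$ has a law within $\varepsilon$ of $\mathbb Q$ in total variation.*

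As before, we take $\lambda=1$.

### 5.1 Radial Orbits

By (3.2), radial motion is described by a *speed* $v=f_z$ and the map $T(z)=z+v(z)$. The algorithm iterates $T^{-1}$. The first lemma is a standard distortion estimate, of the kind used by Kopell [11].

**Lemma 5.1** *Let $v:\mathbb R\to(0,\infty)$ be smooth, with $|v'|,|v''|\le\eta\le1/2$. If $T^k(z)-z\le 2R$, then*

$$(T^k)'(z)=e^{O(\eta)}\,\frac{v(T^kz)}{v(z)},$$

*where the implied constant depends only on $R$. Thus $T^k$ preserves the length element $dz/v$ up to a factor $e^{O(\eta)}$.*

**Proof.** The numbers $v(Tz)/v(z)$ and $T'(z)$ lie in $[1/2,3/2]$. By Taylor's formula they differ by $O(\eta v(z))$, and so do their logarithms. Sum along the orbit, using $\sum_{i<k}v(T^iz)\le2R$. ∎

Where the speed is a constant $\kappa$, the *phase* $z/\kappa \bmod 1$ is constant along an orbit. We can prescribe its distribution. The device is the circle diffeomorphism that Mather [16] associates with a perturbed translation.

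**Lemma 5.2** *Let $0<r<R$. Let $\mu$ be a probability measure on $\mathbb R/\mathbb Z$ with smooth positive density, and let $z^0$ have a smooth density compactly supported in $(R,\infty)$. For small $\kappa>0$ there is $e\in C_c^\infty(r,R)$ with*

$$|e|+|e'|=O(\kappa^2),\qquad |e''|=O(\kappa),$$

*such that, for the speed $\kappa+e'$, the law of the phase of the orbit of $z^0$ below $r$ tends to $\mu$ in total variation as $\kappa\to0$.*

**Proof.** Let $\Theta$ be an increasing lift of a circle diffeomorphism carrying the uniform law to $\mu$. Let $\beta$ increase smoothly from $0$ to $1$ inside the lower half of $(r,R)$. Put

$$\mathcal A(s)=s+\beta(\kappa s)(\Theta(s)-s),\qquad \widetilde T(s)=\mathcal A^{-1}(\mathcal A(s)+1).$$

For small $\kappa$, $\mathcal A'$ is bounded away from zero and $\mathcal A''$ is bounded. Moreover, $\mathcal A(s+1)-\mathcal A(s)-1=O(\kappa)$ in $C^1$. Hence $\widetilde T(s)-s-1=O(\kappa)$ in $C^1$.

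The speed $v(z)=\kappa\widetilde T(z/\kappa)-z$ therefore satisfies $v-\kappa=O(\kappa^2)$ and $v'=O(\kappa)$. It equals $\kappa$ outside the lower half of $(r,R)$. Since $\mathcal A \bmod 1$ is invariant, descending through this half transforms the phase by $\Theta$.

Add to $v$ an $O(\kappa^2)$ multiple of a fixed bump in the upper half, so that $\int(v-\kappa)=0$, and set $e(z)=\int_{-\infty}^z(v-\kappa)$. The density of the initial phase tends uniformly to $1$, being a Riemann sum. By Lemma 5.1, this remains true after crossing the bump. Applying $\Theta$ proves the claim. ∎

### 5.2 The Basic Step

Fix a compact cube $Q^*\subset\mathbb R^{n-1}$ and an interval $I^*=[r_1,r_2]\subset(0,R)$. Take $\varepsilon_0$ from Lemma 2.1 for $\Omega=Q^*\times[r_1,R]$. In this subsection, constants depend only on these data and on $M$ and $o$, with a subscript $r$ if they also depend on an order of differentiation.

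Given an integer $\nu\ge2$, put

$$\delta_j=(\nu+j)^{-2},\qquad \omega=\frac{\delta_0}{20(1+R)}.$$

For an integer $m$, to be taken large after $\nu$ is fixed, define

$$\ell_j=2^{-(m+3j)!},\qquad h_j=2^{-(m+3j+1)!},\qquad \kappa_j=2^{-(m+3j+2)!}.$$

Let $H_0=r_2-r_1$ and $H_{j+1}=h_j$. In the chain

$$\ell_j>h_j>\kappa_j>\ell_{j+1}>h_{j+1}>\kappa_{j+1}, \tag{5.1}$$

each term is a power of the preceding one, with exponent greater than $m+3j$. As $m\to\infty$, $\ell_j/\delta_j^2\to0$ uniformly in $j$. For large $m$ we also have, for all $j$,

$$\max\Big\{\frac1{\delta_j},\frac1\omega,\log\frac{\kappa_j}{\kappa_{j+1}}\Big\}\le\frac1{\ell_j},\qquad \omega H_j\le\frac{\delta_j}{20},\qquad h_j\le\delta_jH_j. \tag{5.2}$$

A *box of generation $j$* is a closed set $B=Q\times I\subset Q^*\times I^*$, where $Q$ is a coordinate cube of side $\ell_j$ and $I$ is an interval of length $H_j$. Its *roof* is the part where $z\ge\max I-2\kappa_j$. A *packet* of $B$ is a closed set $\Pi=Q\times J$ in the roof, where $J$ is an interval of length $\omega\kappa_jH_j$. Thus

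$$|\Pi|=\omega\kappa_j|B|. \tag{5.3}$$

Let $A:\Pi\to B$ be the affine bijection which fixes $y$ and is increasing in $z$.

The next proposition distributes most of a packet among smaller and slower boxes which nearly fill $B$.

**Proposition 5.1** *Let $m$ be large. For every $j$ and every box $B$ of generation $j$ with a packet $\Pi$, there are a smooth function $F=\kappa_jz+\varphi$ and finitely many disjoint boxes $B'\subset B$ of generation $j+1$, with packets $\Pi'$, such that:*

*(a) The support of $\varphi$ and the boxes $B'$ lie in the interior of $B$ and miss its roof. On each $B'$, $F-\kappa_{j+1}z$ is constant. Moreover, $\sum|B'|\ge(1-C\delta_j)|B|$.*

*(b) $F_z>0$, the level graphs of $F$ satisfy (2.4), and $\|\varphi\|_{C^3}\le\sqrt{\kappa_j}$. For each $r$, also $\|\varphi\|_{C^r}\le\sqrt{\kappa_j}$ once $j$ is large enough in terms of $r$.*

*(c) For each $B'$ there is $k$ such that $T_F^k$ maps $\Pi'$ into $\Pi$, with coordinate Jacobian*

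$$e^{O(\sqrt{\kappa_j})}\kappa_j/\kappa_{j+1}.$$

*These images are pairwise disjoint, and $A(T_F^k\Pi')$ lies within distance $h_j$ of $B'$. The sets $T_F^i\Pi'$, $0\le i\le k$, lie in $B$ and meet the new boxes only in the roof of $B'$.*

**Proof.** Drop the index $j$, and use primes for the scales of generation $j+1$.

*Step 1: the new boxes.* Place closed intervals $I_0,I_1,\dots,I_N$ of length $h$ in $I$, from top to bottom, and call them *floors*. Leave gaps of length $\delta h$ above $I_0$ and between consecutive floors, and at least $\delta h$ below $I_N$. Take $N$ maximal.

Let $Q^\circ$ be concentric with $Q$, of side $(1-\delta)\ell$. Consider a grid of closed cubes of side $\ell'$ and period $(1+\delta)\ell'$. Group them into rows

$$Q_{\alpha,l}=Q_{\alpha,0}+b_le_1,\qquad b_l=l(1+\delta)\ell',\qquad 0\le l\le1/\delta,$$

where $e_1$ is the first coordinate vector. Keep the rows contained in $Q^\circ$. Let $\widehat Q_{\alpha,l}$ be the open $\delta\ell'/4$-neighborhood of $Q_{\alpha,l}$. The new boxes are

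$$B'=Q_{\alpha,l}\times I_i,\qquad 1\le l\le1/\delta,\quad1\le i\le N.$$

They fill all but a fraction $C\delta$ of $B$. The *shafts* $\widehat Q_{\alpha,0}\times I$ meet none of them.

Fix a cutoff $\chi(y)\in[0,1]$, supported in the interior of $Q$ and equal to $1$ on the concentric cube of side $(1-\delta/2)\ell$. All cutoffs are chosen with derivatives of order $r$ bounded by $C_r$ times the $(-r)$-th power of their transition width. We now modify $\kappa z$ three times.

*Step 2: slowing down on the floors.* Put $\Lambda=\log(\kappa/\kappa')$. Let $\beta_0$ be a cutoff equal to $1$ on $[0,1]$ and supported in $(-\delta/8,1+\delta/8)$. Let $\beta_1$ be a cutoff supported in $(1+\delta/8,1+\delta/4)$ and equal to $1$ on an interval of length $\delta/16$. Define

$$g=\exp(-\Lambda\beta_0+c\beta_1),$$

where $c\ge0$ is chosen so that $\int(g-1)=0$. Then $e^{-\Lambda}\le g\le e^c\le C/\delta$. Set

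$$a(y)=\frac{e^{-\Lambda\chi(y)}-e^{-\Lambda}}{1-e^{-\Lambda}},\qquad G(y,\zeta)=\zeta+(1-a(y))\int_{-\infty}^\zeta(g-1).$$

In the $\delta h/4$-neighborhood of each floor $[z_i,z_i+h]$, replace $\kappa z$ by

$$\kappa z_i+\kappa h\,G\big(y,(z-z_i)/h\big).$$

We have $G_\zeta=a+(1-a)g\ge e^{-\Lambda\chi}$. By (5.2),

$$|Da|+|D^2a|\le\ell^{-C}e^{-\Lambda\chi},\qquad |g'|\le\ell^{-C}g.$$

So every first and second derivative of $G$ is bounded by $\ell^{-C}G_\zeta$, after increasing $C$. Applying (2.3) to $G$ and rescaling, we see that the new level graphs satisfy $|Du|+|D^2u|\le h\ell^{-C}$. The modification has $C^r$ norm at most $C_r\kappa h^{-C_r}$.

Where $\chi=1$, the new function depends only on $z$. Its speed $v$ is $\kappa'$ on every floor, and $\kappa$ on the middle half of every gap between floors. Extend $v$ by $\kappa$ outside $I$, and put $T(z)=z+v(z)$.

*Step 3: giving each column its own phase.* Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $|\beta'|\le1/2$, and a layer $[z_*,z_*+h']$ in the middle of $I_0$. Add

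$$\theta(y)\,\kappa'h'\,\beta\big((z-z_*)/h'\big).$$

Here $\theta(y)\in[0,1]$ equals a constant $\theta_l$ on each $\widehat Q_{\alpha,l}$ with $l\ge1$, and is supported in the open $\delta\ell'/2$-neighborhoods of the cubes $Q_{\alpha,l}$. For any choice of the constants, the $z$-derivative is at least $\kappa'/2$ on the support of this term, and the level graphs there satisfy $|Du|+|D^2u|\le h'(\ell')^{-C}$. The term has $C^r$ norm at most $C_r\kappa'(h')^{-C_r}$.

Write $T_\theta$ for the radial map corresponding to a constant $\theta\in[0,1]$. By these bounds and (5.1), Lemma 5.1 applies to every $T_\theta$ with $\eta=\sqrt\kappa$.

In the layer, each step has length $1+O(\kappa'/h')$ when measured by $dz$ divided by the speed. An orbit therefore has

$$\frac{h'}{\kappa'}\int_0^1\frac{d\zeta}{1+\theta\beta'(\zeta)}+O(1)$$

points in the layer. By Jensen's inequality, the count for $\theta=1$ exceeds that for $\theta=0$ by at least $h'/(C\kappa')-O(1)$, which is large. In a fixed interval outside the layer, the count varies by at most $1$ with $\theta$ and with the orbit.

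Let $z_J$ be the midpoint of $J$, and let $t_0$ be the midpoint of the gap between $I_0$ and $I_1$. Put $t_l=t_0+l\delta\kappa/2$. The preceding count gives an integer $k_l$ such that

$$T_1^{k_l}(t_l)<z_J<T_0^{k_l}(t_l).$$

By continuity, we can choose $\theta_l$ so that $T_{\theta_l}^{k_l}(t_l)=z_J$.

The interval $W_l=T_{\theta_l}^{-k_l}(J)$ contains $t_l$. By Lemma 5.1 and (5.2), its length is at most $2\omega\kappa H\le\delta\kappa/10$. Thus the $W_l$ are disjoint and lie in one interval of length less than $\kappa$, on which $v=\kappa$. Consequently,

$$\text{the intervals }T^{-k}W_l\quad(k\ge0,\ 1\le l\le1/\delta)\quad\text{are pairwise disjoint.} \tag{5.4}$$

*Step 4: entering and leaving the shafts.* For $1\le i\le N$, let $J_i\subset J$ correspond under $A$ to the open $\delta h/2$-neighborhood of $I_i$. These intervals are disjoint and have length $\omega\kappa(1+\delta)h$. Define the *entrance gate*

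$$E^+_{l,i}=T_{\theta_l}^{-k_l}(J_i)\subset W_l.$$

Choose an *exit gate* $E^-_{l,i}=T^{-k}E^+_{l,i}$, with $k\ge1$, within $3\kappa$ of the midpoint of the gap immediately above $I_i$. By (5.4), all gates are disjoint. By Lemma 5.1, each has length $e^{O(\sqrt\kappa)}\omega\kappa(1+\delta)h$.

For a gate $E$, take a cutoff $\psi_E(z)$ supported in $E$ and equal to $1$ except within $\omega\kappa\delta h/8$ of its ends. Take an affine function $L_E(y)$ which vanishes at the center of $Q$ and whose Riemannian gradient is $\partial_{y_1}$ at the center of $Q\times E$. It exists by the Gauss lemma, and its coefficients are uniformly bounded. For each $E=E^\pm_{l,i}$, add

$$\pm b_l\,\chi(y)L_E(y)\psi_E(z).$$

These terms have disjoint supports, on which the previous function is $\kappa z$. Their $C^r$ norms are at most $C_r\ell'\kappa^{-C_r}$. In particular, their $C^2$ norms divided by $\kappa$ tend to zero as $m\to\infty$, uniformly in $j$.

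This completes the definition of $F$. Properties (a) and (b) follow from the construction, the stated bounds, (2.3) and (5.1).

In the interior of the region where $\chi=\psi_E=1$, we have $T_F(x)=\exp_x(\kappa\partial_z\pm b_l\operatorname{grad}L_E)$. For $b_l=0$ this is the translation $(y,z)\mapsto(y,z+\kappa)$. Also $\operatorname{grad}L_E=\partial_{y_1}+O(\ell)$ there. Smoothness of the exponential map gives

$$T_F(y,z)=(y\pm b_le_1,z+\kappa)+O(\ell\ell'/\delta),\qquad \det DT_F=1+O(\ell'/\delta). \tag{5.5}$$

*Step 5: the new packets.* Fix $B'=Q_{\alpha,l}\times I_i$. Call the orbit of the midpoint of $J_i$ under $T_{\theta_l}^{-1}$ the *reference orbit*. It has a point at depth between $\kappa'/2$ and $3\kappa'/2$ below the top of $I_i$. Let $J'$ be the closed interval of length $\omega\kappa'h$ centered there, and put $\Pi'=Q_{\alpha,l}\times J'$. This is a packet of $B'$.

We claim that under $T_F$ every point of $\Pi'$ follows this route:

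1. It rises radially to $E^-_{l,i}$.
2. By (5.5), it passes into the shaft over $\widehat Q_{\alpha,0}$.
3. It rises radially in the shaft to $E^+_{l,i}$.
4. By (5.5), it returns to the column over $\widehat Q_{\alpha,l}$.
5. It rises radially under $T_{\theta_l}$ to $\widehat Q_{\alpha,l}\times J_i$.

To verify the claim step by step, measure vertical distances by $dz$ divided by the speed of $T_{\theta_l}$. Initially the point is within $\omega h/2$ of the reference orbit. By Lemma 5.1 and (5.5), this distance remains at most

$$e^{O(\sqrt\kappa)}\omega h/2+O\big(\ell\ell'/(\delta\kappa)\big)$$

along the route. The endpoints of the corresponding image of $J_i$ are at distance $e^{O(\sqrt\kappa)}\omega(1+\delta)h/2$ from the reference orbit. By (5.1) and (5.2), the point stays inside that image, at distance at least $\omega\delta h/4$ from its ends. Hence $\psi_E=1$ near the point at the two indicated gates, and by (5.4) it meets no other gate. The two horizontal errors total $O(\ell\ell'/\delta)$, which is less than $\delta\ell'/4$. This proves the claim.

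The route lies in $B$ and meets the new boxes only in the roof of $B'$. The sets $\widehat Q_{\alpha,l}\times J_i$ are disjoint, and $A$ carries each into the $h$-neighborhood of its box. Finally, multiply the Jacobians from (5.5) and Lemma 5.1. The speed is $\kappa'$ at the start, and $\kappa$ near both gates and at the end. The product is therefore $e^{O(\sqrt\kappa)}\kappa/\kappa'$, which proves (c). ∎

### 5.3 Proof of the Main Result

**Proof of Theorem 5.1.** It suffices to obtain an error in (iii) bounded by an absolute multiple of $\varepsilon$.

Average the coordinate densities of $\mathbb P$ and $\mathbb Q$ over a fine grid in $y$. Keep finitely many cubes, shrink them slightly, and truncate, smooth and normalize in $z$. At a cost of $\varepsilon$ in each law, we may assume that the densities are

$$\sum_s\sigma_s1_{D_s}(y)p_s(z)\qquad\text{and}\qquad q(y,z)=\sum_s\sigma_s1_{D_s}(y)q_s(z).$$

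Here the $D_s$ are finitely many disjoint closed cubes in the interior of a cube $Q^*$. The $p_s$ and $q_s$ are smooth probability densities, compactly supported in $(R,\infty)$ and in the interior of an interval $I^*=[r_1,r_2]\subset(0,R)$, respectively. Put $D=\bigcup_sD_s$. We first choose $\nu$ large and then $m$ large. Below, $o(1)$ refers to $m\to\infty$.

*The function.* Let $\mu_s$ be the mixture, with weights $1-\varepsilon$ and $\varepsilon$, of the law of $\omega(z-r_1)\bmod 1$ for $z\sim q_s$ and the uniform law. Lemma 5.2, applied to $\mu_s$, $p_s$, $r_2$ and $\kappa_0$, gives functions $e_s$.

Choose cutoffs $\chi_s(y)$ with disjoint supports in $Q^*$, equal to $1$ near $D_s$. Fix a smooth convex function $\Phi$ which is a positive multiple of $z^2$ near $0$ and has $\Phi'=1$ on $[r_1/2,\infty)$. Define

$$f_0=\kappa_0\Phi(z)+\sum_s\chi_s(y)e_s(z).$$

By (2.3), its level graphs satisfy $|Du|+|D^2u|=O(\kappa_0)$. By (2.2), $\operatorname{Hess}f_0\ge-O(\kappa_0)$. Also $\|\operatorname{grad}f_0\|=O(\kappa_0)$, and $\partial_zf_0>0$ away from $o$.

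As boxes of generation $0$, take disjoint sets $Q\times I^*$ filling all but a fraction $\delta_0$ of $D\times I^*$. Choose an integer $k_*$ with $[k_*\kappa_0,(k_*+1)\kappa_0]\subset[r_2-2\kappa_0,r_2]$. Give these boxes the packets $Q\times J^*$, where

$$J^*=[k_*\kappa_0,\ k_*\kappa_0+\omega\kappa_0H_0].$$

Their maps $A$ are restrictions of a single affine map $A:D\times J^*\to D\times I^*$.

Obtain $f_{j+1}$ from $f_j$ by adding the function $\varphi$ of Proposition 5.1 in every box of generation $j$. By (a), the process can be repeated. By (b) and Lemma 2.1, all $f_j$ are quasiconvex, and they converge in $C^\infty$ to a quasiconvex function $f$. Since $\sum_j\sqrt{\kappa_j}=o(1)$, assertion (ii) holds.

Let $Z$ be the intersection over $j$ of the unions of the boxes of generation $j$. It is compact and totally disconnected. By (a),

$$|(D\times I^*)\setminus Z|\le C\,|D\times I^*|\sum_j\delta_j.$$

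We fix $\nu$ so large that this forces $\mathbb Q(Z)\ge1-\varepsilon$.

On $Z$, $\operatorname{grad}f_j=\kappa_j\partial_z\to0$. Near a point outside $Z\cup\{o\}$, $f$ equals some $f_j$, so $f_z>0$ there. Hence $f$ increases strictly along every ray from $o$, and (i) follows.

*The limit map.* For a box $B$ of generation $j$, compose the maps in (c) along its ancestors. Let $X_B$ be the resulting image of its packet in a packet of generation $0$. By (a) and (c), later modifications do not affect these routes, so the composition is an iterate of the injective map $T_f$. The compact sets $X_B$ are disjoint within each generation and are nested like the boxes. The Jacobians telescope, and (5.3) gives

$$|X_B|=(1+o(1))\,\omega\kappa_0|B|, \tag{5.6}$$

uniformly over all boxes of all generations.

Let $X$ be the intersection over the generations of the unions of the $X_B$. A point $x\in X$ determines nested boxes $B_0\supset B_1\supset\cdots$. Its proximal sequence visits the packet of each $B_j$ and then remains in $B_j$. Therefore $\Psi(x)$ is the unique point of $\bigcap_jB_j$. By (c) for $j=0$,

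$$|\Psi(x)-A(x)|=O(h_0),\qquad x\in X, \tag{5.7}$$

and both points lie in $B_0$.

Sum (5.6) over the descendants of $B$ of a given generation, and let that generation tend to infinity. We get

$$|X\cap\Psi^{-1}(B)|=(1+o(1))\,\omega\kappa_0|Z\cap B|.$$

Every relatively open subset of $Z$ is a countable disjoint union of sets $Z\cap B$. By regularity of the measures, for all Borel sets $E$,

$$|X\cap\Psi^{-1}(E)|=(1+o(1))\,\omega\kappa_0|Z\cap E|, \tag{5.8}$$

with $o(1)$ uniform in $E$.

*The law of the limit.* A sequence starting with law $\mathbb P$ moves radially until it reaches the layer $k_*\kappa_0\le z<(k_*+1)\kappa_0$. Let $\mathbb P'$ be the law of its point in that layer. Then $\Psi_*\mathbb P=\Psi_*\mathbb P'$. Let $\mathbb P''$ be the probability measure on $D\times J^*$ with density $(q\circ A)/(\omega\kappa_0)$. By Lemma 5.2 and the choice of $\mu_s$,

$$d_{TV}(\mathbb P',\mathbb P'')\le\varepsilon+o(1).$$

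The density $q$ is Lipschitz on each $D_s\times I^*$. By (5.7) and (5.8), the measure $\Psi_*(\mathbb P''|_X)$ thus has density $(q+o(1))1_Z$. It follows that $\Psi_*\mathbb P''$ and $\mathbb Q$ dominate a common measure of mass at least $1-\varepsilon-o(1)$. We conclude that $d_{TV}(\Psi_*\mathbb P,\mathbb Q)\le2\varepsilon+o(1)$. ∎

**Corollary 5.1** *Let $n\ge2$, $\lambda>0$ and $0<\varepsilon<1$. For every ball $B(o,R)\subset M$ there are a smooth quasiconvex function satisfying (i) and (ii), and a subset of the ball of relative volume at least $1-\varepsilon$, with the following property. Each point of the subset is the limit of a nonterminating exact proximal sequence with parameter $\lambda$ starting outside the ball, but is neither a local minimizer nor the limit of a nonconstant gradient curve.*

**Proof.** Apply Theorem 5.1 with $\mathbb Q$ the normalized volume of the ball and $\mathbb P$ its image under $(y,z)\mapsto(y,z+R)$. The set $\Psi(M\setminus B(o,R))$ is universally measurable and carries the law of the limit. Hence its $\mathbb Q$-measure is at least $1-\varepsilon$. Remove $o$ and the null set $\mathcal L$ of Theorem 4.1. ∎

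## 6 Application to Demand Theory

In [1, Section 6], $-f$ is a quasiconcave utility, and the proximal term is a cost of changing one's choice. The iterates in Theorem 5.1 solve their subproblems globally, so every move satisfies the worthwhile-to-move inequality

$$f(x^{k-1})-f(x^k)\ge\frac1{2\lambda}d^2(x^k,x^{k-1}).$$

Consider a population of agents with the same smooth utility and the same cost, whose initial choices have law $\mathbb P$. By Theorem 5.1, their final choices can have almost any absolutely continuous distribution in the ball that preserves the distribution of directions, although the utility has only one local maximizer. If the same agents adjust continuously along the utility gradient, Theorem 4.1 confines their final choices to a null set.

## 7 Conclusion and Future Works

In dimension at least two, convergence of the quasiconvex proximal method to a critical point cannot be improved to convergence into a null set depending on the objective. This remains so for random initial points, $C^\infty$ objectives, zero errors and strongly convex subproblems. The corresponding improvement does hold for gradient curves.

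Our objective is tuned to one value of $\lambda$, and the law of the limit is controlled only up to an error $\varepsilon$. We leave open whether one function can produce a set of limits of positive volume for every small $\lambda$, and whether the law of the limit can be exactly absolutely continuous.
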